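# A Short Proof of the Uniform Approximation Theorem for Post-Model-Selection Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Gaussian linear regression with a fixed number of regressors and with $X'X/n$ converging to a positive definite matrix, in which one of several nested models is selected by $t$-tests with fixed critical values. Leeb and Pötscher (2000) showed that the distribution of the least-squares estimator, conditional on the selected model, is asymptotically close in total variation to its known-variance counterpart. This holds uniformly for bounded coefficients $\theta$ and error variances $\sigma^2$ bounded away from zero, even if the selected model is incorrect. We prove their theorem by conditioning on the values of the $t$-statistics and integrating by parts once. The proof needs neither tail estimates nor subsequences, and it gives an explicit bound of order $n^{-1/2}(1+\|\theta\|/\sigma)$. We also show that, for a selected model other than the zero model and the overall model, the approximation is uniform over $\|\theta\|/\sigma\le r_n$ if and only if $r_n=o(n^{1/2})$.

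2020 Mathematics Subject Classification: 62E17, 62F12, 62J05

## 1 Introduction

An estimator computed in a model that was chosen from the same data does not, in general, have the distribution that classical theory assigns to it. Large-sample limits for such estimators were obtained by Sen (1979) and Pötscher (1991). For the Gaussian linear model and selection by a sequence of $t$-tests, Leeb and Pötscher (2000), henceforth LP, derived the finite-sample distribution conditional on the selected model.[1] With known error variance, this is a normal distribution from which a slab has been removed. With estimated variance it is far more complicated. The main result of LP, their Theorem 4.2, states that the two distributions are asymptotically close, uniformly for bounded regression parameters and variances bounded away from zero. Corresponding results for linear functions of the estimator are given in Leeb (2005, 2006).

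The difficulty is that an incorrect model may be selected with exponentially small probability. Consistency of the variance estimator $\hat\sigma^2$ says nothing about its behaviour on such an event. LP therefore compare two exponentially small integrals. Their argument (Lemmata B.1–B.5 and Appendix C) combines asymptotics for the normal tail, an exponential inequality for the chi-square distribution, a division of the range of $\hat\sigma/\sigma$ into four parts, and passage to subsequences, with cases according to which noncentrality parameters diverge. We are not aware of a simpler proof in the literature.

The proof given here has two steps.

- We condition on the *values* of the $t$-statistics of the deleted regressors. The exponentially small factor then cancels, and $\hat\sigma/\sigma$ has an elementary density. One integration by parts bounds the conditional mean of $|\hat\sigma/\sigma-1|$.
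- Given that these regressors have been deleted, the two distributions arise from a single probability measure by conditioning on two events. One event has probability bounded away from zero, and by the first step the two nearly coincide.

The argument uses no result from LP, not even their formulas for the densities, and it treats correct and incorrect models alike. It yields a finite-sample inequality that contains both Theorem 4.2 and Proposition 4.1 of LP. Separately, we determine how fast the parameter set may grow. This gives a negative answer to the question in footnote 5 of LP, whether the boundedness restriction can be removed altogether.

The tools are classical. We use the canonical form of the linear model (Lehmann and Romano (2005, Section 7.1)) and the joint density from which the noncentral multivariate $t$-distribution is derived (Kshirsagar (1961)). The integration by parts is a variant of the standard second-moment bound for strongly log-concave densities; for that bound see, e.g., Durmus and Moulines (2019, Proposition 1(ii)). The insight that $\hat\sigma/\sigma$ stays near one despite the conditioning is already implicit in Lemma B.4 of LP. Our contribution is the direct route to this fact, and from it to the theorem.

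Section 2 fixes the notation, and Section 3 states the results. Section 4 contains some remarks, and Section 5 concludes. The complete proof of the approximation theorem is in Appendix A. Appendix B, which is not needed for that proof, treats the converse.

[1] The journal version is Leeb and Pötscher (2003). All numbering and comparisons here refer to the version of March 2000. Our account of Leeb (2005) follows Leeb (2006).

## 2 The Model and Estimators

We work in the setting of LP. Let

$$Y=X\theta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$

with $\theta\in\mathbf R^P$, $\sigma>0$, and a non-random $n\times P$ matrix $X$ of rank $P$, where $n>P\ge1$. Put $m=n-P$. Write $X[p]$ for the first $p$ columns of $X$ and $X[\neg p]$ for the remaining ones, and split $\theta$ in the same way. The model of order $p$ is $M_p=\{\theta:\theta[\neg p]=0\}$. The least-squares estimator in this model and the variance estimator from the overall model are

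$$\hat\theta(p)=(X[p]'X[p])^{-1}X[p]'Y,\qquad \hat\sigma^2=\|Y-X\hat\theta(P)\|^2/m .$$

We abbreviate $W=\hat\sigma/\sigma$. For $1\le j\le P$, the test statistics with known and with estimated variance are

$$T_j^*=\frac{\hat\theta_j(j)}{\sigma\,[(X[j]'X[j])^{-1}]_{jj}^{1/2}},\qquad T_j=\frac{T_j^*}{W}.$$

Fix critical values $c_1,\dots,c_P\in(0,\infty)$. The selected order $\hat p$ is the largest $j$ with $|T_j|\ge c_j$, and is zero if there is no such $j$. The order $\hat p^*$ is defined in the same way from the $T_j^*$. The post-model-selection estimators $\tilde\theta$ and $\tilde\theta^*$ are $\hat\theta(\hat p)$ and $\hat\theta(\hat p^*)$, padded with zeros to length $P$. In asymptotic statements, $P$ and the $c_j$ do not depend on $n$.

From now on fix $p$ with $1\le p\le P$, and let

$$V=\sqrt n\,\big(\hat\theta(p)-E\hat\theta(p)\big).$$

Denote the cdf of $V$ given $\hat p=p$ by $F_{n,\theta,\sigma}(\cdot\,|\,p)$, and its cdf given $\hat p^*=p$ by $F^*_{n,\theta,\sigma}(\cdot\,|\,p)$. Both conditioning events have positive probability, and $V$ is a non-degenerate normal vector. Hence these cdfs have Lebesgue densities $f_{n,\theta,\sigma}(\cdot\,|\,p)$ and $f^*_{n,\theta,\sigma}(\cdot\,|\,p)$. The quantity of interest is

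$$D_n(\theta,\sigma)=\big\|f_{n,\theta,\sigma}(\cdot\,|\,p)-f^*_{n,\theta,\sigma}(\cdot\,|\,p)\big\|_1 ,$$

which is twice the total variation distance between the two distributions. Finally, let

$$\kappa=\Big(\sum_{j=p+1}^Pc_j^2\Big)^{1/2},\qquad \eta=\sigma^{-1}\min_{\beta\in\mathbf R^p}\|X\theta-X[p]\beta\| .$$

Thus $\eta$ measures the misspecification of $M_p$, and it vanishes exactly when $\theta\in M_p$.

## 3 Uniform Closeness of the Conditional Distributions

### 3.1 The Approximation Theorem

Let $A=\{|T_j|<c_j\text{ for all }p<j\le P\}$ be the event that the last $P-p$ regressors are deleted. For $p=P$ this is the whole sample space. Our only lemma controls the variance estimator on $A$, however small the probability of $A$ may be.

**Lemma 3.1** *For all $n>P$, $\theta\in\mathbf R^P$ and $\sigma>0$,*

$$E\big(|W-1|\;\big|\;A\big)\le\frac1{\sqrt m}+\frac{P+\kappa^2+\kappa\eta}{m}.$$

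Up to a constant, the same expression bounds the distance between the conditional distributions.

**Theorem 3.2** *For all $n>P$, $1\le p\le P$, $\theta\in\mathbf R^P$ and $\sigma>0$,*

$$D_n(\theta,\sigma)\le\frac{2c_p}{\Phi(-c_p)}\left(\frac1{\sqrt m}+\frac{P+\kappa^2+\kappa\eta}{m}\right),\tag{1}$$

*where $\Phi$ is the standard normal cdf.*

The design enters (1) only through $\eta$. The following consequence therefore needs less than the assumption of LP that $X'X/n$ has a positive definite limit.

**Corollary 3.3** *Let $1\le p\le P$ and suppose that $\Lambda=\sup_n\lambda_{\max}(X'X/n)$ is finite. There is a constant $K$, depending only on $P$, $\Lambda$ and the critical values, such that*

$$D_n(\theta,\sigma)\le\frac K{\sqrt n}\left(1+\frac{\|\theta[\neg p]\|}{\sigma}\right)\tag{2}$$

*for all $n>P$, $\theta$ and $\sigma$. In particular, for every bounded set $C\subseteq\mathbf R^P$ and every $\sigma_*>0$, both*

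$$\sup_{\theta\in C}\ \sup_{\sigma\ge\sigma_*}\big\|f_{n,\theta,\sigma}(\cdot\,|\,p)-f^*_{n,\theta,\sigma}(\cdot\,|\,p)\big\|_1$$

*and*

$$\sup_{\theta\in C}\ \sup_{\sigma\ge\sigma_*}\ \sup_{t\in\mathbf R^p}\big|F_{n,\theta,\sigma}(t\,|\,p)-F^*_{n,\theta,\sigma}(t\,|\,p)\big|$$

*are $O(n^{-1/2})$. The same holds with the suprema taken over all $\theta\in M_p$ and all $\sigma>0$.*

The assertion about $C$ and $\sigma_*$ is Theorem 4.2 of LP, and the last assertion is their Proposition 4.1, each with a rate added.

### 3.2 The Range of Uniformity

By (2), the approximation remains uniform over sets on which $\|\theta\|/\sigma=o(n^{1/2})$. For $p=P$ no restriction is needed at all. For $p<P$ the growth condition is sharp.

**Proposition 3.4** *Let $1\le p<P$.*

*(a) For every $n>P$ and $\sigma>0$ we have $\sup_{\theta\in\mathbf R^P}D_n(\theta,\sigma)=2$.*

*(b) Suppose that $X'X/n$ converges to a positive definite matrix, and let $r_n>0$. Then $\sup\{D_n(\theta,\sigma):\|\theta\|/\sigma\le r_n\}$ tends to zero if and only if $r_n=o(n^{1/2})$.*

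The reason is that a grossly incorrect model is selected mainly when $\hat\sigma$ overestimates $\sigma$. The slab removed from the normal distribution is then wider than the known-variance formula predicts.

## 4 Remarks and Extensions

**Remark 4.1** Applying the same measurable map to two distributions cannot increase their total variation distance. Half the right-hand side of (1) therefore bounds the total variation distance between the conditional distributions of any linear function of $\tilde\theta$ and of $\tilde\theta^*$, under any common centering and scaling. Since (1) is a finite-sample inequality, it also applies when $P$ or the critical values vary with $n$.

**Remark 4.2** The unconditional approximation in Theorem 5.2 of LP follows from the usual coupling inequality. If $\hat p\ne\hat p^*$, then some $|T_j^*|$ lies between $c_j$ and $c_jW$. Each $|T_j^*|$ is independent of $W$ and has a density bounded by one (see Appendix A). Since $|W-1|\le|W^2-1|$ and $W^2$ has mean one and variance $2/m$,

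$$\Pr(\hat p\neq\hat p^*)\le E|W-1|\sum_{j=1}^Pc_j\le\sqrt{2/m}\,\sum_{j=1}^Pc_j .$$

For all $\theta$ and $\sigma$, this bounds the total variation distance between the distributions of $\tilde\theta$ and $\tilde\theta^*$, as well as the differences between the selection probabilities.

## 5 Conclusion

The uniform approximation theorem of LP can be proved without estimating the probability of selecting an incorrect model. Given the $t$-statistics of the deleted regressors, misspecification only adds a linear term, with slope at most $\kappa\eta$ in absolute value, to the log-density of $\hat\sigma/\sigma$. The second derivative of that log-density is at most $-(n-P)$. The ratio of these two quantities is the price of misspecification in (1). As in LP, the argument relies on normal errors and on the use of the variance estimator from the overall model.

## A Proofs for Section 3.1

We first pass to canonical coordinates. By Gram–Schmidt, $X=(q_1:\dots:q_P)R$, where the $q_j$ are orthonormal and $R$ is upper triangular with positive diagonal. Extend the $q_j$ to an orthonormal basis of $\mathbf R^n$, and set $Z_j=q_j'Y/\sigma$. The $Z_j$ are independent and $N(\tau_j,1)$-distributed, with $\tau_j=q_j'X\theta/\sigma$. Here $\tau_j=0$ for $j>P$, and $\tau=(\tau_{p+1},\dots,\tau_P)'$ has norm $\eta$.

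Let $R_j$ be the leading $j\times j$ block of $R$. Then $X[j]'X[j]=R_j'R_j$, and the last row of $R_j^{-1}$ is $(0,\dots,0,1/R_{jj})$. Consequently,

$$\hat\theta(j)=\sigma R_j^{-1}(Z_1,\dots,Z_j)',\qquad T_j^*=Z_j,\qquad mW^2=Z_{P+1}^2+\dots+Z_n^2.\tag{3}$$

In particular, $V$ is a function of $Z_1,\dots,Z_p$. Moreover, $W$ is independent of $(Z_1,\dots,Z_P)$ and has density proportional to $s^{m-1}e^{-ms^2/2}$ on $(0,\infty)$.

**Proof of Lemma 3.1:** Put $k=P-p$, $T=(T_{p+1},\dots,T_P)'$ and $b=P+\kappa^2+\kappa\eta$. (If $k=0$, the vectors $T$, $t$ and $\tau$ are empty, and their norms and inner products are zero.) Since $(Z_{p+1},\dots,Z_P)'=WT$, the density of $(W,T)$ at $(s,t)$ is proportional to

$$s^{m-1}e^{-ms^2/2}\cdot s^ke^{-\|st-\tau\|^2/2}.$$

Fix $t$ with $\|t\|\le\kappa$. The conditional density of $W$ given $T=t$ is

$$g(s)=\text{const}\cdot s^{m+k-1}\exp\big(-\tfrac12(m+\|t\|^2)s^2+s\,t'\tau\big),\qquad s>0 .$$

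The function

$$v(s)=-\frac{g'(s)}{g(s)}=(m+\|t\|^2)s-t'\tau-\frac{m+k-1}{s}$$

satisfies $v'\ge m$ and $|v(1)|=\big|\,\|t\|^2-t'\tau-(k-1)\big|\le b$. Hence

$$m(s-1)^2\le(s-1)\big(v(s)-v(1)\big)\le(s-1)v(s)+b\,|s-1| .\tag{4}$$

As $g$ is a polynomial times a Gaussian function, we may integrate by parts:

$$\int_0^\infty(s-1)v(s)g(s)\,ds=-\int_0^\infty(s-1)g'(s)\,ds=1-g(0+)\le1 .$$

Let $x=\int_0^\infty|s-1|g(s)\,ds$. Integrating (4) against $g$ and using Jensen's inequality gives $mx^2\le1+bx$, and therefore $x\le m^{-1/2}+b/m$.

We have shown that $E(|W-1|\mid T)\le m^{-1/2}+b/m$ whenever $\|T\|\le\kappa$. The event $A$ is determined by $T$ and implies $\|T\|\le\kappa$, so averaging over $A$ proves the lemma. □

**Proof of Theorem 3.2:** Write $\Pr_A$ and $E_A$ for probability and expectation given $A$, and let

$$B=\{|Z_p|\ge c_pW\},\qquad B^*=\{|Z_p|\ge c_p\}.$$

The event $A$ depends only on $Z_{p+1},\dots,Z_n$. Under $\Pr_A$, the vector $(Z_1,\dots,Z_p)$ therefore keeps its distribution and remains independent of $W$.

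Since $\{\hat p=p\}=A\cap B$, the function $F_{n,\theta,\sigma}(\cdot\,|\,p)$ is the cdf of $V$ under $\Pr_A(\cdot\,|\,B)$. The event $\{\hat p^*=p\}$ is the intersection of $B^*$ with an event independent of $(Z_1,\dots,Z_p)$. Thus $F^*_{n,\theta,\sigma}(\cdot\,|\,p)$ is the cdf of $V$ under $\Pr(\cdot\,|\,B^*)$, and hence also under $\Pr_A(\cdot\,|\,B^*)$.

Put $a=\Pr_A(B)$ and $a^*=\Pr_A(B^*)$. The measures $\Pr_A(\cdot\,|\,B)$ and $\Pr_A(\cdot\,|\,B^*)$ have densities $\mathbf 1_B/a$ and $\mathbf 1_{B^*}/a^*$ with respect to $\Pr_A$. Passing to the distribution of $V$ cannot increase their total variation distance, so

$$D_n(\theta,\sigma)\le E_A\left|\frac{\mathbf 1_B}{a}-\frac{\mathbf 1_{B^*}}{a^*}\right|\le\frac{|a^*-a|+E_A|\mathbf 1_B-\mathbf 1_{B^*}|}{a^*}\le\frac{2}{a^*}\,E_A|\mathbf 1_B-\mathbf 1_{B^*}| .\tag{5}$$

The middle inequality comes from adding and subtracting $\mathbf 1_B/a^*$.

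Now $a^*=\Pr(|Z_p|\ge c_p)\ge\Phi(|\tau_p|-c_p)\ge\Phi(-c_p)$. The two indicators differ only if $|Z_p|$ lies between $c_p$ and $c_pW$. Under $\Pr_A$, the variable $|Z_p|$ is independent of $W$ and has a density bounded by $2/\sqrt{2\pi}<1$. Therefore

$$E_A|\mathbf 1_B-\mathbf 1_{B^*}|\le c_p\,E_A|W-1| .$$

Inserting these two bounds into (5) and applying Lemma 3.1 gives (1). □

**Proof of Corollary 3.3:** Taking $\beta=\theta[p]$ in the definition of $\eta$ gives $\eta\le\sqrt{n\Lambda}\,\|\theta[\neg p]\|/\sigma$. Also $m\ge n/(P+1)$. Hence (1) implies (2). The ratio $\|\theta[\neg p]\|/\sigma$ is bounded for $\theta\in C$ and $\sigma\ge\sigma_*$, and it is zero for $\theta\in M_p$. Finally, the difference of two cdfs is bounded by the $L_1$-distance of their densities. □

## B Proof of Proposition 3.4

We keep the coordinates of Appendix A. Given $\eta>0$ and $\sigma>0$, choose $\theta$ with $X\theta=\sigma\eta q_P$. Then $\tau_P=\eta$, and all other $\tau_j$ vanish. In particular $\tau_p=0$, because $p<P$. The density of $W$ given $\hat p=p$ is thus proportional to

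$$w(s)=s^{m-1}e^{-ms^2/2}\cdot\Phi(-c_ps)\cdot\prod_{j=p+1}^P\Pr(|Z_j|<c_js).$$

Fix $\delta>0$. For $0<s\le1+\delta$ we bound the ratio $w(s+\delta)/w(s)$ from below, factor by factor.

On $(0,1+2\delta]$, the logarithmic derivative of $s^{m-1}e^{-ms^2/2}$ is at least

$$(m-1)(1-2\delta)-m(1+2\delta)\ge-1-4m\delta .$$

This factor therefore contributes at least $e^{-\delta-4m\delta^2}$ to the ratio. The factor $\Phi(-c_ps)$ contributes at least $\Phi(-c_p(1+2\delta))$. The factors with $p<j<P$ are increasing in $s$. For $j=P$, write $c=c_P$ and let $\phi$ be the standard normal density. Shifting the interval $(-cs,cs)$ to the right by $c\delta$ gives

$$\Pr\big(|Z_P|<c(s+\delta)\big)\ge\int_{-cs}^{cs}\phi(z+c\delta-\eta)\,dz\ge e^{c\delta\eta-c^2\delta(1+2\delta)}\Pr(|Z_P|<cs),$$

because $\phi(z+c\delta-\eta)/\phi(z-\eta)=\exp(c\delta\eta-c\delta z-c^2\delta^2/2)$ and $z\le c(1+\delta)$.

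Altogether, $w(s)\le K_\delta\,e^{-\delta(c_P\eta-4m\delta)}\,w(s+\delta)$, where $K_\delta$ depends only on $\delta$, $c_p$ and $c_P$. Integration over $(0,1+\delta]$ yields

$$\Pr(W\le1+\delta\mid\hat p=p)\le K_\delta\,e^{-\delta(c_P\eta-4m\delta)}.\tag{6}$$

By (3), the event $H=\{|Z_p|\le c_p(1+\delta)\}$ is determined by $V$. On $\{\hat p=p\}$ we have $c_pW\le|Z_p|$, so the right-hand side of (6) also bounds $\Pr(H\mid\hat p=p)$. On the other hand, $\Pr(H\mid\hat p^*=p)=1-\Phi(-c_p(1+\delta))/\Phi(-c_p)$. It follows that

$$\tfrac12D_n(\theta,\sigma)\ge1-\frac{\Phi(-c_p(1+\delta))}{\Phi(-c_p)}-K_\delta\,e^{-\delta(c_P\eta-4m\delta)} .\tag{7}$$

Since $D_n\le2$ always holds, part (a) follows by letting first $\eta\to\infty$ and then $\delta\to\infty$.

In part (b), sufficiency follows from (2). For necessity, take $\eta=r_n\lambda_{\min}(X'X)^{1/2}$, which ensures $\|\theta\|/\sigma\le r_n$. If $r_n$ is not $o(n^{1/2})$, there is an $\varepsilon>0$ such that $\eta\ge\varepsilon n$ for infinitely many $n$. Choose $\delta=c_P\varepsilon/8$. Along these $n$ the last term in (7) tends to zero, so the right-hand side of (7) has a positive limit. □
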